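# ENSEMBLING DISCOUNTED VAW EXPERTS ATTAINS THE EXACT MINIMAX REGRET FOR EVERY DRIFT SPECTRUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rokhlin and Karapetyants (2025) combined discounted Vovk–Azoury–Warmuth (DVAW) forecasters by a VAW meta-learner and showed that the ensemble is almost as good as its best expert. We prove that, with a finer grid of discount factors and a reweighting of the rounds, such an ensemble is asymptotically minimax among all forecasters. The labels may be adversarial. The features must have locally stable second moments, as i.i.d. sub-Gaussian features do. For every comparator class given by a drift spectrum, including the Sobolev classes of all orders $s\ge1$, the dynamic regret matches the minimax regret up to a factor $1+o(1)$. The same algorithm attains the minimax constant for martingale noise. It uses no information about the class, the features or the noise. Scalar meta-weights suffice for isotropic classes, and matrix weights cover the rest. Signed weights are essential: on a linear drift the regret is $T^{o(1)}$, while nonrandom convex combinations of DVAW experts suffer $\Omega(T^{1/3})$.

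*Key words and phrases.* Vovk–Azoury–Warmuth algorithm; discounting; dynamic regret; sharp adaptation.

## 1. Introduction

In online regression with a changing environment, a forecaster is judged by its dynamic regret against a moving comparator $\mathbf u=(u_t)$. The achievable rates are now well understood. For curved losses and path length $P_T$, the rate is $T^{1/3}P_T^{2/3}$ up to logarithms [2, 21], and its dependence on the dimension is known [10]. Wang, Zhao and Zhou [17] obtained rates in terms of $k$-th differences, again optimal up to logarithms, from base learners that compete with polynomials of degree $k-1$.

A much simpler tool is least squares with forgetting. Jacobsen and Cutkosky [6] analysed the discounted version (DVAW) of the Vovk–Azoury–Warmuth (VAW) forecaster [1, 15] and learned the discount factor by convex aggregation. Rokhlin and Karapetyants [13] replaced the aggregator by VAW itself, at the price of an extra logarithm in the bound. Their experiments show more than their theorem: under random-walk drift, an ensemble of four experts has mean squared error $0.81$, while the best of the four has $4.94$. This is possible because a VAW meta-learner competes with the whole linear span of its experts. We ask how good that span is.

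We show that, to first order, nothing is better. For example, let the features have second moment matrix $\Sigma$, let $|y_t|\le Y$, and let the squared $s$-th differences of a bounded comparator sum to at most $V$. Then the minimax regret is asymptotic to
$$
\frac{2s+1}{2}\,V^{\frac1{2s+1}}\left(\frac{Y^2\,T\operatorname{tr}\Sigma^{1/(2s)}}{2s\sin(\pi/(2s))}\right)^{\frac{2s}{2s+1}}. \tag{1.1}
$$
One ensemble of $O(\ln^2T)$ DVAW experts attains (1.1) for all $s\ge1$ and $V$ in the range of Corollary 4.2, although each expert only fits a constant vector. Theorem 3.4 gives the upper bound for a general matrix drift spectrum, for both adversarial and stochastic labels. Theorem 4.1 gives matching lower bounds for every admissible feature sequence. Compared with [2, 10, 17, 21], we need a condition on the features and we treat quadratic classes. In return there are no logarithmic factors, the constants are exact, and the algorithm does not depend on the class.

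Several earlier results are close. For one prescribed quadratic penalty, kernel VAW [5] and related methods [7, 11] have bounds of the form "penalty plus log-determinant" for arbitrary features. The game without features was studied exactly in [8]. These methods are tuned to the penalty, and a net of matrix penalties has size exponential in $d^2$. Our constants have the form suggested by Wiener filtering [20] and its minimax version [14]. Our stochastic result is a causal counterpart of sharp adaptive estimation [4, 12]. Unconstrained mixtures of adaptive filters are known to be able to outperform their components [9], and approximation by filters with real poles is classical [16].

The main difficulty is that DVAW experts are not time-invariant filters. For smooth drift, each expert's lag error can exceed the target regret by a power of $T$. These errors must cancel, even though the Gram matrices fluctuate and the labels may be correlated with the fluctuations. We show that either the residuals are nearly as small as white noise at every time scale, which makes the fluctuations harmless, or some other combination of experts already has nonpositive regret.

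## 2. Preliminaries

In round $t\le T$ the learner sees $x_t\in\mathbb R^d$, predicts $\hat y_t$, and then sees $y_t\in[-Y,Y]$. Put
$$
r_t=y_t-\langle u_t,x_t\rangle,\qquad R_T(\mathbf u)=\frac12\sum_{t=1}^T\big[(\hat y_t-y_t)^2-r_t^2\big].
$$
We assume that, for a fixed $\Sigma\succ0$, a fixed $D>0$ and every interval $I\subset[1,T]$,
$$
\Big\|\sum_{t\in I}(x_tx_t^\top-\Sigma)\Big\|\le(\ln T)^D\sqrt{|I|}. \tag{2.1}
$$
For large $T$ this holds for periodic features spanning $\mathbb R^d$. By Bernstein's inequality, it holds with $D=2$ and probability tending to one for nondegenerate i.i.d. sub-Gaussian features.

We call the labels *stochastic* if $(x_t)$ and $\mathbf u$ are nonrandom and $r_t$ is a martingale difference sequence with conditional variance at most $\sigma^2$, where $0<\sigma\le Y$.

**The algorithm.** Take the rates $a_k=\frac12(1+1/\ln T)^{-k}$, $k\ge0$, that are at least $1/T$. Put $\gamma_k=1-a_k$. The experts are DVAW forecasters with zero hints:
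$$
w_{t,k}=\Big(\gamma_k^tI+\sum_{s\le t}\gamma_k^{t-s}x_sx_s^\top\Big)^{-1}\sum_{s<t}\gamma_k^{t-s}y_sx_s. \tag{2.2}
$$
The *scalar ensemble* uses the meta-features $z_t=(\langle x_t,w_{t,k}\rangle)_k$, as in [13]. The *matrix ensemble* takes for $z_t$ the entries of all the matrices $x_tw_{t,k}^\top$. In both cases
$$
\langle\alpha,z_t\rangle=\sum_k\langle x_t,A_kw_{t,k}\rangle,
$$
where $\alpha=(A_k)$ consists of numbers or matrices, respectively. The meta-learner is VAW with round $t$ weighted by $t^p$, where $p=\ln T$:
$$
\hat y_t=z_t^\top\Lambda_t^{-1}\sum_{s<t}s^py_sz_s,\qquad \Lambda_t=I+\sum_{s\le t}s^pz_sz_s^\top.
$$
Only $T$ is needed as input. A round costs $O(d^2\ln^2T+\ln^4T)$ operations in the scalar version and $O(d^4\ln^4T)$ in the matrix version.

**Comparator classes.** A *spectrum* is a continuous even function $S$ on $\mathbb R\setminus\{0\}$, with real symmetric positive definite $d\times d$ values, such that for some integer $q\ge1$
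$$
\|S(\Omega)\|\le CS_0(\Omega),\qquad S_0(\Omega)=\Omega^{-2}+\Omega^{-2q}.
$$
We regard comparators as elements of $\ell^2(\mathbb Z;\mathbb R^d)$, with the values outside $[1,T]$ chosen freely. For $\hat u(\omega)=\sum_tu_te^{-i\omega t}$ and a time scale $h$, define
$$
\|\mathbf u\|_{S,h}^2=\frac1{2\pi}\int_{-\pi}^{\pi}\hat u^*\Sigma^{1/2}S\big(2h\sin\tfrac\omega2\big)^{-1}\Sigma^{1/2}\hat u\,d\omega,
$$
$$
\mathcal U(S,h)=\Big\{\mathbf u:\ \sup_t|u_t|\le R,\ \ \|\mathbf u\|_{S,h}^2\le T/h\Big\}.
$$
Power spectra give Sobolev classes. Peaks describe nearly periodic drift, and non-scalar $S$ describes drift that differs between directions. Throughout, $T^c\le h\le T^{1-c}$ for a fixed $c>0$.

For a function $\phi$ of an eigenvalue $\varsigma$ of $S(\Omega)$, write $\mathcal I_S[\phi]=\frac1{2\pi}\int_{\mathbb R}\operatorname{tr}\phi(S(\Omega))\,d\Omega$. Put
$$
\kappa(S)=\mathcal I_S[\ln(1+\varsigma)],\qquad \tau(S)=\mathcal I_S\Big[\frac{\varsigma}{1+\varsigma}\Big],\qquad \kappa_0(S)=(\kappa-\tau)\big((S-I)_+\big).
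$$
The two minimax constants will be
$$
\mathcal V(S)=\min_{\mu>0}\Big\{\frac1\mu+Y^2\kappa(\mu S)\Big\},\qquad \mathcal W(S)=\min_{\mu>0}\Big\{\frac1\mu+\sigma^2\kappa_0(\mu S)\Big\}. \tag{2.3}
$$

**Conventions.** We let $T\to\infty$ with $d,Y,\sigma,R,\Sigma,D,c,S$ fixed. Constants $C$ may depend on these and on the auxiliary parameters $\mu,\varepsilon,\delta$. We write $A\lesssim B$ or $A=\widetilde O(B)$ if $|A|\le C(\ln T)^CB$. A quantity is *negligible* if it is $O(T^{-k})$ for every $k$.

The substitution $x\mapsto\Sigma^{-1/2}x$, $(u,w)\mapsto\Sigma^{1/2}(u,w)$ conjugates the $A_k$ and replaces $\gamma_k^tI$ in (2.2) by $\gamma_k^t\Sigma^{-1}$. Neither change affects the arguments, so we take $\Sigma=I$ in Section 3 and in the proof of Theorem 4.1.

By (2.1), $|x_t|\lesssim1$, and there is $j_0\lesssim1$ such that any $j_0$ consecutive features have Gram matrix at least $\Sigma$. Hence the matrix inverted in (2.2) is at least $\gamma_k^{j_0}I/C$. It follows that $\ln\det\Lambda_T\lesssim1$. Moreover, if $a_k\le2T^{-\delta}$, that inverse is bounded.

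The next lemma is a form of the discounted-to-dynamic conversion of [6, 18]. Put $\pi_n=1-(n/(n+1))^p$ for $n<T$, and $\pi_T=1$. Then
$$
\sum_{n=t}^T\pi_n(t/n)^p=1,\qquad \sum_n\pi_n\lesssim1. \tag{2.4}
$$

**Lemma 2.1.** *Let $\mathcal R_n(\alpha)=\sum_{t=1}^n(t/n)^p[(\langle\alpha,z_t\rangle-y_t)^2-r_t^2]$ and $\mathcal R_n^*=\min_\alpha\{|\alpha|^2+\mathcal R_n(\alpha)\}$. Then*
$$
2R_T(\mathbf u)\le\sum_{n=1}^T\pi_n\mathcal R_n^*+\widetilde O(1).
$$

*Proof.* Put $\Phi_t=\min_\alpha\{|\alpha|^2+\sum_{s\le t}s^p(\langle\alpha,z_s\rangle-y_s)^2\}$ and $l_t=t^pz_t^\top\Lambda_t^{-1}z_t$. Let $y_t'$ be the prediction in round $t$ of the minimizer defining $\Phi_{t-1}$. The Sherman–Morrison formula gives
$$
\hat y_t=(1-l_t)y_t',\qquad \Phi_t-\Phi_{t-1}=t^p(1-l_t)(y_t-y_t')^2.
$$
By convexity, $(y_t-\hat y_t)^2\le t^{-p}(\Phi_t-\Phi_{t-1})+l_tY^2$. Sum by parts, and use (2.4) and $\sum_tl_t\le\ln\det\Lambda_T$. □

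## 3. A spectral regret bound for the ensemble

Let $(K_af)_t=a\sum_{s<t}(1-a)^{t-1-s}f_s$ be the exponential smoother. For a real scale $m$ and $0<|\omega|\le\pi$, put
$$
\Omega=2m\sin(\omega/2),\qquad \zeta=m(e^{i\omega}-1).
$$
The transfer function of $K_{\lambda/m}$ is $\lambda/(\zeta+\lambda)$, and
$$
|\zeta+\lambda|^2=\lambda^2+\Big(1-\frac\lambda m\Big)\Omega^2,\qquad \frac1\zeta=\frac1{i\Omega}-\frac{1-i\tan(\omega/4)}{2m}. \tag{3.1}
$$
We denote a filter and its transfer function by the same letter. We first build a nearly optimal filter out of smoothers.

**Lemma 3.1.** *Let $S'$ be a spectrum, except that it may be only semidefinite, and let $\varepsilon>0$. There are $\eta>0$ and disjoint closed intervals $I_1,\dots,I_J\subset[1,2]$ of positive length with the following property. For all $\lambda_k\in I_k$ there are uniformly bounded real matrices $A_k,B_k$ such that*
$$
\sum_kA_k=I,\qquad Q:=\sum_k\lambda_kA_k=Q^\top\succeq0,\qquad \operatorname{tr}Q\le\kappa(S')+\varepsilon.
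$$
*Moreover, for large $m$ the filters $H=\sum_kA_kK_{\lambda_k/m}$, $G=I-H$ and $F=\sum_kB_kK_{\lambda_k/m}$ satisfy, for all $g,\nu,u\in\mathbb C^d$,*
$$
|Gg+F\nu|^2\le\Big(1-\frac{\eta}{1+\Omega^2}+\frac C{m^2}\Big)|g|^2+\frac{g^*Qg}m+(1+\varepsilon)|\nu|^2, \tag{3.2}
$$
$$
|F^{-1}Gu|^2\le(1+\varepsilon)u^*(S'+\eta S_0I)^{-1}u,\qquad |Gu|^2\le(1+\varepsilon)u^*(I+S')^{-1}u, \tag{3.3}
$$
$$
\frac m{2\pi}\int_{-\pi}^\pi\operatorname{tr}H^*H\,d\omega\le\kappa(S')-\tau(S')+2\varepsilon. \tag{3.4}
$$
*Here $S'$ and $S_0$ are evaluated at $\Omega$. If $S'$ is scalar, so are $A_k$ and $B_k$.*

*Proof.* (1) *Approximation.* By dominated convergence, there are $\eta_0,C_1>0$ and a spectrum $S_1\succeq S'+\eta_0S_0I$ that equals $C_1S_0I$ near $0$ and $\infty$ and has $\kappa(S_1)\le\kappa(S')+\varepsilon/3$. In the variable $v=1/(1+\Omega^2)$,
$$
(I+S_1)^{-1}=(1-v)^q(I-v\Theta_0(v)),
$$
where $\Theta_0$ is continuous and $I-v\Theta_0\succ0$ on $[0,1]$. Approximate $\Theta_0$ uniformly from above by a symmetric matrix polynomial $\Theta$, and put $\Pi=(1-v)^q(I-v\Theta(v))$. If the approximation is close enough, then $I-v\Theta\succ0$ on $[0,1]$ and
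$$
\Pi\preceq(I+S_1)^{-1},\qquad c_0vI\preceq I-\Pi\preceq CvI,\qquad -\frac1{2\pi}\int\ln\det\Pi\,d\Omega\le\kappa(S')+\frac{2\varepsilon}3
$$
for some $c_0>0$.

(2) *Factorization.* We use the spectral factorization theorem [19]. If a real matrix polynomial is Hermitian on the imaginary axis, with value at $i\Omega$ between two positive multiples of $(1+\Omega^2)^jI$, then it equals $P^*P$ on that axis. Here $P$ is a real matrix polynomial of degree $j$, invertible for $\operatorname{Re}z\ge0$. By transposition there is also a factorization $PP^*$.

Applying this twice, after clearing denominators, gives
$$
\mathcal G(z)=\frac{z^qP(z)}{(z+1)^J},\qquad \mathcal F(z)=\frac{P_1(z)}{(z+1)^J},
$$
with $\mathcal G(\infty)=I$ and $\deg P_1=J-1$, such that on the imaginary axis
$$
\mathcal G^*\mathcal G=\Pi,\qquad \mathcal G\mathcal G^*+\mathcal F\mathcal F^*=I.
$$
In particular, $|\mathcal F^{-1}\mathcal Gu|^2=u^*(\Pi^{-1}-I)^{-1}u\le u^*S_1^{-1}u$ there.

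Write $\mathcal G=I-Q/z+O(z^{-2})$ at infinity. Since $I-\Pi=O(\Omega^{-2})$, the matrix $Q$ is symmetric. The maximum principle gives $\|\mathcal G(z)\|\le1$ for $z>0$, so $Q\succeq0$. Also $\det\mathcal G=\prod_i(z+\mu_i)/(z+1)$ with $\operatorname{Re}\mu_i\ge0$. Integrating factor by factor yields
$$
-\frac1{2\pi}\int\ln\det\Pi\,d\Omega=\sum_i(1-\operatorname{Re}\mu_i)=\operatorname{tr}Q.
$$

On the axis, $|\mathcal Gg+\mathcal F\nu|^2\le|g|^2+|\nu|^2$. Since $\|\mathcal G\|^2\le1-c_0v$ and $\|\mathcal F\|^2\le Cv$, Young's inequality also bounds the left side by $(1-c_0v/2)|g|^2+C|\nu|^2$. A convex combination of the two bounds gives, for some $0<\eta\le\eta_0$,
$$
|\mathcal Gg+\mathcal F\nu|^2\le(1-2\eta v)|g|^2+(1+\varepsilon/2)|\nu|^2. \tag{3.5}
$$

(3) *Splitting the pole.* Choose the intervals $I_k$ close to $1$, and replace both denominators by $\prod_k(z+\lambda_k)$. On the axis this multiplies $\mathcal G$ and $\mathcal F$ by a common scalar of modulus at most $1$. So it preserves (3.5), the bound $\mathcal G^*\mathcal G\preceq(I+S')^{-1}$, and the function $\mathcal F^{-1}\mathcal G$. It adds $\sum_k(\lambda_k-1)I$ to $Q$.

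Partial fractions now define $A_k,B_k$ with $G=\mathcal G(\zeta)$ and $F=\mathcal F(\zeta)$. The identity $\mathcal G(0)=0$ gives $\sum_kA_k=I$.

(4) *Passing from $i\Omega$ to $\zeta$.* In the variable $\xi=1/z$, the function $\lambda/(z+\lambda)$ has derivative $\lambda+O(1\wedge|\xi|)$ near the imaginary axis. Put $X=\mathcal G(i\Omega)g+\mathcal F(i\Omega)\nu$. Then $X=g+O(\sqrt v|g|+|\nu|)$, and by (3.1)
$$
Gg+F\nu=X+\frac{1-i\tan(\omega/4)}{2m}Qg+O\Big(\frac{\sqrt v|g|+|\nu|}m+\frac{|g|}{m^2}\Big).
$$
Expand the square, noting that $g^*Qg$ is real. Then (3.5) and Young's inequality give (3.2).

The functions $z^{-q}(1+z)^{q-1}\mathcal F^{-1}\mathcal G$ and $z^{-q}(1+z)^q\mathcal G$ are analytic and invertible on $i\mathbb R\cup\{\infty\}$. By (3.1), $\zeta$ and $i\Omega$ are at chordal distance $O(1/m)$, while $|\zeta|=|\Omega|$ and $|1+\zeta|/|1+i\Omega|=1+O(1/m)$. This proves (3.3).

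Finally, as $m\to\infty$ the left side of (3.4) tends, uniformly in the $\lambda_k$, to
$$
\sum_{k,l}\frac{\lambda_k\lambda_l\operatorname{tr}A_k^\top A_l}{\lambda_k+\lambda_l}=\frac1{2\pi}\int\|I-\mathcal G(i\Omega)\|_F^2\,d\Omega=\operatorname{tr}Q-\frac1{2\pi}\int\operatorname{tr}(I-\mathcal G^*\mathcal G)\,d\Omega.
$$
The last expression is at most $\operatorname{tr}Q-\tau(S')$. □

Next we compare the actual experts with these filters. Fix $\delta>0$, a time $n\le T$, and a scale $m$ with
$$
T^\delta\le m\le nT^{-\delta}. \tag{3.6}
$$
Put $n_0=\lceil n/\ln T\rceil$ and
$$
\psi_t=(t/n)^{p/2}\quad(n_0\le t\le n),\qquad \psi_t=\psi_{n_0}e^{t/n_0-1}\quad(t<n_0),\qquad \psi_t=0\quad(t>n).
$$
The sum $\sum_{t\le n_0}\psi_t$ is negligible, so $\psi_t^2$ may replace the weights in $\mathcal R_n$.

Let $g_t=r_tx_t$ on $[1,T]$ and $g_t=0$ elsewhere. In the rest of this section, $\|f\|$ and $\langle f,f'\rangle$ for sequences refer to $\ell^2(-\infty,n]$. With the delay $(\mathcal Tf)_t=f_{t-1}$, define
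$$
[f]=\|f\|+\max_{j\in\mathbb N,\ j\le m}\sqrt{m/j}\,\|f-\mathcal T^jf\|.
$$
For real $j\ge1$ define
$$
E_j^2=\frac1{2\pi}\int_{-\pi}^\pi\frac{|\widehat{\psi g}(\omega)|^2\,d\omega}{1+4j^2\sin^2(\omega/2)},\qquad N_m=\max_{1\le j\le m}\sqrt{j/m}\,E_j.
$$
Thus $E_j^2$ is the energy of the residuals at scales $j$ and coarser.

**Lemma 3.2.** *Let $K=K_a$ with $a=\lambda/m$, $\lambda\in[1,2]$. For square-summable $f$,*
$$
|\langle\psi g,f\rangle|\lesssim N_m[f],\qquad \Big|\sum_{t=1}^nf_t^\top(x_tx_t^\top-I)f_t\Big|\lesssim m^{-1/2}[f]^2, \tag{3.7}
$$
$$
[Kf]\lesssim\|f\|,\qquad [K\psi g]\lesssim N_m,\qquad [\psi Kf-K\psi f]\lesssim\frac mn\|K\psi f\|. \tag{3.8}
$$

*Proof.* Let $\mathcal M_j=j^{-1}\sum_{i=0}^{j-1}\mathcal T^i$, and let $j_1$ be the largest power of two not exceeding $m$. Then
$$
I=\mathcal M_{j_1}+\frac12\sum_{j=1,2,4,\dots,j_1/2}\mathcal M_j(I-\mathcal T^j). \tag{3.9}
$$
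By Parseval's identity, $\mathcal M_j\psi g$ and $\mathcal M_j^*\psi g$ have norms at most $CE_j$. Applying (3.9) to $f$ gives the first bound in (3.7).

For the second bound, apply (3.9) to $f_tf_t^\top$. By (2.1), averages of length $j$ of $(x_tx_t^\top-I)\mathbf 1_{[1,n]}(t)$ have operator norm $\widetilde O(j^{-1/2})$. The nuclear norms of $f_tf_t^\top-f_{t-j}f_{t-j}^\top$ sum to at most $2\sqrt{j/m}\,[f]^2$. So every term contributes $\widetilde O(m^{-1/2}[f]^2)$.

The first two bounds in (3.8) follow from $\|K\psi g\|\le CE_m$ and the identity
$$
(I-\mathcal T^j)Kf=aj\,\mathcal T\mathcal M_j(f-Kf).
$$
For the last bound, put $f'=\psi Kf$ and $\epsilon_t=1-\psi_t/\psi_{t+1}\lesssim1/n$. For $t<n$,
$$
f'_{t+1}=(1-a)f'_t+a\psi_tf_t+\epsilon_tf'_{t+1}.
$$
Hence $[f'-K\psi f]\lesssim(m/n)\|f'\|$. By (3.6) this implies $\|f'\|\le2\|K\psi f\|$, and the bound follows. □

For large $T$, each interval $I_k/m$ contains a rate of the grid. Call it $\lambda_k/m$, and relabel the corresponding experts by $k=1,\dots,J$. Let $\alpha^{(m)}$ give them the weights $A_k$, and give all other experts weight zero. Then $|\alpha^{(m)}|\le C$. Put
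$$
\nu=F^{-1}G\mathbf u,\qquad U_m=\|\mathbf u\|_{S_0I,m},\qquad W_m=n/m+U_m^2.
$$
By (3.3), $\|\nu\|_{\ell^2(\mathbb Z)}\le CU_m$.

**Lemma 3.3.** *Let $\sup_t|u_t|\le R$ and $e=H\psi g-F\psi\nu$. Under (3.6),*
$$
\mathcal R_n(\alpha^{(m)})=\|e\|^2-2\langle\psi g,e\rangle+\frac2m\sum_{t=1}^n\psi_t^2r_t\langle u_t,x_t\rangle\,x_t^\top Qx_t+\mathcal E, \tag{3.10}
$$
*where $|\mathcal E|\lesssim T^{-\delta/(2q)}(N_m^2+W_m)$. With an error $\mathcal E'$ obeying the same bound,*
$$
\mathcal R_n(\alpha^{(m)})\le(1+\varepsilon)\|\psi\nu\|^2+\frac{Y^2}m\sum_{t=1}^n\psi_t^2x_t^\top Qx_t-\eta E_m^2+\mathcal E'. \tag{3.11}
$$

*Proof.* Put $L=T^{\delta/(2q)}$, $Z^2=N_m^2+W_m$ and $\nabla u_t=u_{t+1}-u_t$. Both $m^{-1/2}$ and $m/n$ are at most $1/L$.

(1) *Bounding the lag $\beta=m\|\psi\nabla u\|$.* Split $\mathbf u$ by the Fourier multiplier $\varphi(Lm\omega)$, where $\varphi$ is smooth, equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. The increments of the low-frequency part are at most $CR/(Lm)$. On the frequency support of the other part, $\Omega^2S_0(\Omega)\le CL^{2q-2}$. Since $L^{2q}\le m$,
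$$
\beta^2\le C(nL^{-2}+L^{2q-2}U_m^2)\le CmW_m/L^2. \tag{3.12}
$$

(2) *One expert.* Drop the index $k$. Let $\Gamma_t$ be $a$ times the matrix inverted in (2.2), so that $\Gamma_t=\gamma\Gamma_{t-1}+ax_tx_t^\top$. Put
$$
v_t=a\Gamma_{t-1}^{-1}\sum_{s<t}\gamma^{t-1-s}y_sx_s,\qquad b_t=\Gamma_{t-1}(v_t-u_t).
$$
Direct substitution gives
$$
w_t=v_t-a\Gamma_t^{-1}x_t\langle x_t,v_t\rangle,\qquad b_{t+1}=\gamma b_t+ag_t-\Gamma_t\nabla u_t. \tag{3.13}
$$
For $t\ge n_0$ the number $\gamma^t$ is negligible. Abel summation and (2.1) then give the first bound below. The second follows by summing $\Gamma_s-\Gamma_{s-1}=a(x_sx_s^\top-\Gamma_{s-1})$:
$$
\|\Gamma_t-I\|\lesssim m^{-1/2},\qquad \|\Gamma_{t+j}-\Gamma_t\|\lesssim m^{-1/2}\sqrt{j/m}\quad(j\le m). \tag{3.14}
$$
The inverses satisfy the same bounds.

All sequences here are bounded by a power of $T$. So, after multiplication by $\psi$, we may discard initial conditions and replace $\Gamma_t$ by $\Gamma_{t\vee n_0}$ at negligible cost. Since $a^{-1}K\nabla u=(I-K)\mathbf u$, the recursion (3.13) becomes
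$$
\psi b=\psi\big(Kg-(I-K)\mathbf u\big)-a^{-1}\psi K\big((\Gamma-I)\nabla u\big).
$$
By (3.8), the two terms have $[\cdot]$-norms $\widetilde O(N_m+\beta)$ and $\widetilde O(m^{-1/2}\beta)$. By (3.14), multiplication by $\Gamma_{t-1}^{-1}-I$ has norm $\widetilde O(m^{-1/2})$ with respect to $[\cdot]$. Using (3.12), we obtain
$$
\big[\psi(v-\mathbf u)-\psi\big(Kg-(I-K)\mathbf u\big)\big]\lesssim Z/L,\qquad \|\psi(v-\mathbf u)\|\lesssim\sqrt m\,Z/L. \tag{3.15}
$$

(3) *The combination.* Put $\bar e_t=\psi_t(\sum_kA_kv_{t,k}-u_t)$ for $t\ge1$, and $\bar e_t=0$ otherwise. Recall that $\sum_kA_k=I$ and $G\mathbf u=F\nu$. From (3.15) and (3.8),
$$
[e]\lesssim Z,\qquad [\bar e-e]\lesssim Z/L.
$$
Therefore (3.7) yields
$$
\sum_{t=1}^n\langle x_t,\bar e_t\rangle^2-2\langle\psi g,\bar e\rangle=\|e\|^2-2\langle\psi g,e\rangle+\widetilde O(Z^2/L). \tag{3.16}
$$

(4) *The VAW correction.* By (3.13),
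$$
\psi_t(\langle\alpha^{(m)},z_t\rangle-y_t)=\langle x_t,\bar e_t\rangle-\psi_ts_t-\psi_tr_t,\qquad s_t=\sum_k\frac{\lambda_k}m\,x_t^\top A_k\Gamma_{t,k}^{-1}x_t\,\langle x_t,v_{t,k}\rangle.
$$
Let $s_t^0=m^{-1}x_t^\top Qx_t\langle x_t,u_t\rangle$. By (3.14), (3.15) and $n\le mZ^2$,
$$
\|\psi(s-s^0)\|\lesssim\frac{Z}{L\sqrt m},\qquad \|\psi s\|\lesssim\frac ZL,\qquad \|\psi r\|\lesssim\sqrt m\,Z.
$$
Expanding the square and using (3.16) proves (3.10).

Finally,
$$
\|e\|^2-2\langle\psi g,e\rangle=\|G\psi g+F\psi\nu\|^2-\|\psi g\|^2.
$$
Extend the first norm on the right to $\mathbb Z$, and apply (3.2) with Parseval's identity. The term $Cm^{-2}\|\psi g\|^2$ is $\widetilde O(Z^2/m)$. Since $Q\succeq0$ and
$$
r_t^2+2r_t\langle u_t,x_t\rangle=y_t^2-\langle u_t,x_t\rangle^2\le Y^2,
$$
we obtain (3.11). □

**Theorem 3.4.** *Let $S$ be any spectrum. The matrix ensemble satisfies the following bounds, uniformly over $T^c\le h\le T^{1-c}$, features obeying (2.1), and $\mathbf u\in\mathcal U(S,h)$.*

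(a) *Uniformly over all labels in $[-Y,Y]$,*
$$
R_T(\mathbf u)\le(\mathcal V(S)+o(1))\frac T{2h}.
$$

(b) *For stochastic labels,*
$$
\mathsf ER_T(\mathbf u)\le(\mathcal W(S)+o(1))\frac T{2h}.
$$

*If every $S(\Omega)$ is a multiple of $I$, the scalar ensemble satisfies the same bounds.*

*Proof.* Let $\mu$ be the relevant minimizer in (2.3). Apply Lemma 3.1 with $S'=\mu S$ in case (a), and with $S'=(\mu S-I)_+$ in case (b). Put $\delta=c/4$ and $\delta_1=\delta/(4q)$. Note that $U_m$ increases with $m$, and
$$
U_m^2\le(m/h)^2U_h^2\le C(m/h)^2\,T/h\qquad(m\le h). \tag{3.17}
$$

(1) *Eliminating $N_m$.* We claim that under (3.6), for all labels,
$$
\mathcal R_n^*\le(1+\varepsilon)\|\psi\nu\|^2+\frac{Y^2}m\sum_{t=1}^n\psi_t^2x_t^\top Qx_t+\widetilde O(T^{-\delta_1}W_m)+C. \tag{3.18}
$$
By (3.11), this holds whenever $N_m^2\lesssim T^{\delta_1}W_m$. Let $j\in[1,m]$ attain the maximum defining $N_m$. If $j<T^{\delta_1}$, then
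$$
N_m^2\le(j/m)\|\psi g\|^2\lesssim T^{\delta_1}n/m,
$$
as required.

Otherwise apply (3.11) at scale $j$, with $\delta_1$ in place of $\delta$. The choice of $j$ gives $N_j=E_j$, so the negative term absorbs the part of the error involving $N_j$:
$$
\mathcal R_n(\alpha^{(j)})\le-\frac\eta2E_j^2+\widetilde O(W_j).
$$
If the left side is nonpositive, then $\mathcal R_n^*\le C$ and (3.18) holds. If it is positive, then $E_j^2\lesssim W_j$, and hence $N_m^2\lesssim(j/m)W_j\le W_m$. This proves the claim.

(2) *Early times.* For $n<T^{3\delta}$, the choice $\alpha=0$ gives $\mathcal R_n^*\le Y^2T^{3\delta}$. For $T^{3\delta}\le n<hT^\delta$, use (3.18) with $m=nT^{-2\delta}$. By (3.17),
$$
\mathcal R_n^*\le\widetilde O\big(T^{2\delta}+T^{-2\delta}\,T/h\big).
$$
Since $T/h\ge T^{4\delta}$ and $\sum_n\pi_n\lesssim1$, these times contribute at most $o(T/h)$ in Lemma 2.1.

(3) *Late times, case (a).* For $n\ge hT^\delta$ take $m=h$. Then $W_h\le CT/h$, and $\nu$ and $Q$ do not depend on $n$. By (2.4), the weights $\pi_n\psi_t^2$, summed over these $n$, total at most $1+o(1)$ for each $t$. Summing (3.18) gives
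$$
2R_T(\mathbf u)\le(1+\varepsilon)\|\nu\|^2_{\ell^2(\mathbb Z)}+\frac{Y^2}h\sum_{t=1}^Tx_t^\top Qx_t+o(T/h).
$$
By (3.3) and (2.1), the right side is at most
$$
\Big(\frac{(1+\varepsilon)^2}\mu+Y^2\big(\kappa(\mu S)+\varepsilon\big)+o(1)\Big)\frac Th.
$$
The algorithm does not depend on $\varepsilon$, so (a) follows.

(4) *Late times, case (b).* Use the nonrandom weights $\alpha^{(h)}$ and take expectations in (3.10). The $g_t$ are orthogonal, so $\mathsf EE_j^2\lesssim n/j$. Since $E_j$ decreases in $j$, summing over dyadic $j$ gives $\mathsf EN_h^2\lesssim n/h$. The errors therefore contribute $o(T/h)$.

The sequence $e$ is predictable, so the second and third terms of (3.10) have mean zero. Put $M=\frac1{2\pi}\int_{-\pi}^\pi H^*H\,d\omega$. By orthogonality and (3.8),
$$
\mathsf E\|e\|^2\le\sigma^2\sum_{t=1}^n\psi_t^2x_t^\top Mx_t+\|\psi G\mathbf u\|^2+\widetilde O(T^{-\delta}U_h^2).
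$$
Sum over $n$ as before. Using (2.1), (3.3), (3.4) and $I+S'\succeq\mu S$, we get
$$
2\mathsf ER_T(\mathbf u)\le\Big(\sigma^2\big(\kappa_0(\mu S)+2\varepsilon\big)+\frac{1+\varepsilon}\mu+o(1)\Big)\frac Th.
$$
This proves (b). □

*Remark 3.5.* The scalar ensemble remains safe when (2.1) fails. The Cauchy–Schwarz inequality gives $|\langle x_t,w_{t,k}\rangle|\le Y\sqrt t$ for arbitrary features. Hence Lemma 2.1 still applies, and the ensemble loses only $\widetilde O(1)$ to its best expert.

## 4. Lower bounds and examples

We now show that neither constant can be improved. Randomization does not help for the square loss, so we consider deterministic forecasters.

**Theorem 4.1.** *Let $S$, $h$ and the features be as in Theorem 3.4. Consider any forecaster, possibly knowing all of them in advance.*

(a) *There are labels in $[-Y,Y]$ and $\mathbf u\in\mathcal U(S,h)$ with $R_T(\mathbf u)\ge(\mathcal V(S)-o(1))T/(2h)$.*

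(b) *There are $\mathbf u\in\mathcal U(S,h)$ and stochastic labels with $\mathsf ER_T(\mathbf u)\ge(\mathcal W(S)-o(1))T/(2h)$.*

*Proof.* Rescale so that $Y=1$ in (a) and $\sigma=1$ in (b). The labels will be signs, so we may assume $|\hat y_t|\le1$. For an eigenvalue $\varsigma$ of $S$, put $\rho=\mu\varsigma$ in (a) and $\rho=(\mu\varsigma-1)_+$ in (b). At a minimizer $\mu=\mu_*$ of (2.3), the first-order condition gives
$$
\begin{aligned}
&\text{(a)}\quad \mathcal I_S\Big[\frac{\rho^2}{\varsigma(1+\rho)}\Big]=1,&&\mathcal V(S)=\mathcal I_S\Big[\ln(1+\rho)+\frac\rho{1+\rho}\Big];\\
&\text{(b)}\quad \mathcal I_S[\rho/\varsigma]=1,&&\mathcal W(S)=\mathcal I_S[\ln(1+\rho)].
\end{aligned} \tag{4.1}
$$
Fix $\mu<\mu_*$, so that the integrals in the left column are less than $1$. Fix also $L>1$.

(1) *A family of drifts.* Consider the frequencies $\omega_j=2\pi j/T\in(0,\pi)$ with $\Omega_j=2h\sin(\omega_j/2)\in[1/L,L]$. Multiply each of
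$$
\sqrt{2/T}\cos\omega_jt,\qquad \sqrt{2/T}\sin\omega_jt
$$
by each vector of an orthonormal eigenbasis of $S(\Omega_j)$. This gives $N\asymp T/h$ periodic sequences $\phi_i$, orthonormal on $[1,T]$, with associated numbers $\varsigma_i$ and $\rho_i$. Sums over $i$, multiplied by $h/T$, are Riemann sums for $\mathcal I_S$ restricted to $1/L\le|\Omega|\le L$.

Choose a real Schwartz function $\chi$ with compactly supported Fourier transform, such that $|\chi-1|\le\varepsilon$ on $[0,1]$ and $\int\chi^2\le1+\varepsilon$. Below, $o(1)$ refers to $T\to\infty$ followed by $\varepsilon\to0$. Define
$$
(\Phi\theta)_t=\chi(t/T)\sum_i\theta_i\phi_i(t),\qquad (X\theta)_t=\langle x_t,(\Phi\theta)_t\rangle\quad(1\le t\le T).
$$
Multiplication by $\chi(t/T)$ moves frequencies by $O(1/T)$. Hence $\|\Phi\theta\|^2_{S,h}=\theta^\top\Xi\theta$, where $\|\Xi\|\le C$ and $\Xi_{ii}\le(1+o(1))/\varsigma_i$. Also $[\Phi\theta]\le C|\theta|$ for $n=T$ and $m=h$. So (3.7) gives $X^\top X=I+o(1)$ in operator norm.

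Draw independent $\theta_i\sim\mathcal N(0,\rho_i)$. The coordinates of $\Phi\theta$ have variance $O(1/h)$. By Gaussian concentration and (4.1), outside an event of negligible probability we have $\max_t|(X\theta)_t|\le h^{-1/4}$ and, in case (b), also $\Phi\theta\in\mathcal U(S,h)$. Put $f=X\theta$ outside this event and $f=0$ on it. Given $\theta$, draw independent signs $y_t$ with means $f_t$.

(2) *The loss of the forecaster.* Put $\hat\theta_i=\frac{\rho_i}{1+\rho_i}(X^\top y)_i$. Given $\theta$, the vector $X^\top(y-f)$ is centered and has covariance $I+o(1)$. Therefore
$$
\mathsf E(\hat\theta_i-\theta_i)^2=(1+o(1))\frac{\rho_i}{1+\rho_i}. \tag{4.2}
$$
By the Gaussian rate–distortion bound, the mutual information satisfies
$$
2\,\mathrm I(\theta;y)\ge\sum_i\ln(1+\rho_i)-o(N).
$$
On the other hand, $\mathrm I(\theta;y)$ is the sum over $t$ of the expected Kullback–Leibler divergences between signs with means $f_t$ and $\bar f_t=\mathsf E(f_t\mid y_1,\dots,y_{t-1})$. Both means are $o(1)$, so each divergence is at most $(\frac12+o(1))(f_t-\bar f_t)^2$. Since $\bar f_t$ is the best predictor of $f_t$,
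$$
\mathsf E\sum_t\big[(\hat y_t-y_t)^2-(f_t-y_t)^2\big]=\mathsf E\sum_t(\hat y_t-f_t)^2\ge\sum_i\ln(1+\rho_i)-o(N). \tag{4.3}
$$
In case (b), take $\mathbf u=\Phi\theta$, or $\mathbf u=0$ on the exceptional event. Letting $L\to\infty$ and $\mu\uparrow\mu_*$ proves (b).

(3) *The comparator in case (a).* Take $\mathbf u=\Phi\hat\theta$. By (4.2),
$$
\mathsf E\big[|y-f|^2-|y-X\hat\theta|^2\big]=\mathsf E\big[2\langle y-f,X\hat\theta-f\rangle-|X\hat\theta-f|^2\big]=\sum_i\frac{\rho_i}{1+\rho_i}+o(N). \tag{4.4}
$$
It remains to check that $\mathbf u\in\mathcal U(S,h)$ with all but negligible probability.

The covariance of $X^\top y$ is $\operatorname{diag}(1+\rho_i)+o(1)$. Hence
$$
\mathsf E\,\hat\theta^\top\Xi\hat\theta\le\sum_i\frac{\rho_i^2}{\varsigma_i(1+\rho_i)}+o(N)\le(1-c_1)\frac Th
$$
for some $c_1>0$. Given $\theta$, the quantity $(\hat\theta^\top\Xi\hat\theta)^{1/2}$ is a convex $C$-Lipschitz function of independent signs. Outside the exceptional event, its conditional second moment is a constant plus a bounded quadratic form in $\theta$, up to $o(N)$. Talagrand's convex concentration inequality and Gaussian concentration [3] therefore give $\hat\theta^\top\Xi\hat\theta\le T/h$ with all but negligible probability. The bound $\sup_t|u_t|\le R$ follows in the same way from Hoeffding's inequality and the periodicity of the $\phi_i$.

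All losses are polynomially bounded, so the exceptional events can be ignored. Add (4.3) and (4.4), and let $L\to\infty$ and $\mu\uparrow\mu_*$. By (4.1), this proves (a). □

For real $s\ge1$ put
$$
V_s(\mathbf u)=\frac1{2\pi}\int_{-\pi}^\pi|2\sin(\omega/2)|^{2s}|\hat u|^2\,d\omega.
$$
For integer $s$ this equals $\sum_t|\nabla^su_t|^2$.

**Corollary 4.2.** *Let $s\ge1$ and $T^{-2s+c}\le V\le T^{1-c}$. On the class $\sup_t|u_t|\le R$, $V_s(\mathbf u)\le V$, the minimax regret is asymptotic to (1.1). For stochastic labels, the minimax expected regret is asymptotic to*
$$
\frac{2s+1}2\,V^{\frac1{2s+1}}\left(\frac{2s\,\sigma^2\,T\operatorname{tr}\Sigma^{1/(2s)}}{\pi(2s+1)}\right)^{\frac{2s}{2s+1}}.
$$
*The matrix ensemble attains both. If the constraint is $V_s(\Sigma^{1/2}\mathbf u)\le V$, the trace is replaced by $d$, and the scalar ensemble attains both.*

*Proof.* Take $h=(T/V)^{1/(2s+1)}$, and $S=|\Omega|^{-2s}\Sigma$ or $S=|\Omega|^{-2s}I$, respectively. For the first choice,
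$$
\kappa(\mu S)=\frac{\operatorname{tr}(\mu\Sigma)^{1/(2s)}}{\sin(\pi/(2s))},\qquad \kappa_0(\mu S)=\frac{4s^2\operatorname{tr}(\mu\Sigma)^{1/(2s)}}{\pi(2s+1)}.
$$
Apply Theorems 3.4 and 4.1, together with $\min_\mu(\mu^{-1}+A\mu^{1/(2s)})=(2s+1)(A/(2s))^{2s/(2s+1)}$. □

The last result separates the linear span of the experts from their convex hull.

**Proposition 4.3.** *Let $d=1$, $x_t=1$, $u_t=t/T$, and let the $r_t$ be independent uniform signs. The scalar ensemble has $R_T(\mathbf u)\le T^{o(1)}$. Any convex combination of DVAW forecasters with zero hints, whose weights are nonrandom but may depend on $t$, has*
$$
\mathsf ER_T(\mathbf u)\ge\Big(\frac18-o(1)\Big)T^{1/3}.
$$

*Proof.* Write $u_t=f(t/T)$ with $f$ smooth and compactly supported. Then $V_s(\mathbf u)=O(T^{1-2s})$ for every integer $s$. Corollary 4.2 bounds the regret by $O(T^{1/(2s+1)})$ for every $s$.

A convex combination predicts $\sum_{j=1}^{t-1}c_jy_{t-j}$, where $c_j\ge0$ and $\sum_jc_j\le1$. Put $m=\lceil T^{2/3}\rceil$, let $t>m$, and put $\vartheta=\sum_{j\le m}c_j$. The variance of the prediction is at least $\vartheta^2/m$, and its bias is at least $(1-\vartheta)m/T$ in absolute value. So its mean squared distance from $u_t$ is at least $1/(4m)$. Sum over $t>m$. □

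## 5. Conclusion

The VAW meta-learner of [13] was introduced to simplify the choice of a discount factor. We have shown that it can also combine discounted experts into an asymptotically optimal tracker for every drift spectrum. Under (2.1), one algorithm attains the exact minimax constant on all these classes, for adversarial and for stochastic labels.

The results are asymptotic in a fixed dimension, and we have not estimated the rate of the $o(1)$ terms. They do not cover path-length classes, which are not quadratic. It remains open how much of the gain from signed weights survives for features that violate (2.1).
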